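# Decomposition of right and left truncated gamma distributions into independent summands

Claude

*Autonomous unpublished manuscript*

Truncated gamma distributions can be written as mixtures. We ask whether they can also be written as convolutions. A right truncated gamma variable with shape $a$ is a sum of two independent non-constant variables if and only if $a\ge 1$. For each such $a$ it is even an infinite sum of independent non-constant terms, the $j$th lying in $[0,2^{-j}]$. This extends the binary expansion known for $a=1$. A left truncated gamma distribution is infinitely divisible if and only if $a\le a_*$, where $a_*\in(5,6)$ is the smallest shape for which the upper incomplete gamma function has a purely imaginary zero (numerically, $a_*\approx5.545$). For $a>a_*$ it is not a convolution power of any order $n\geq 2$. Neither threshold depends on the rate or on the truncation point.

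*Keywords:* decomposable distribution, infinite divisibility, incomplete gamma function, complete Bernstein function, total positivity

## 1. Introduction

Gamma variables are convenient largely because they split into independent summands. The truncated gamma families are not closed under convolution, and their simulation has relied on other devices (Dagpunar, 1978; Devroye, 1986). Philippe (1997) used mixtures: beta mixtures for right truncation and, when the shape is an integer, finite gamma mixtures for left truncation. This leaves a natural question. How much of the additive structure survives truncation?

The answer comes from the weights of those mixtures. Throughout, $a>0$ and $m=a-1$, powers and logarithms are principal, and $\gamma(a,z)$ and $\Gamma(a,z)$ are the lower and upper incomplete gamma functions. Put

$$\Phi(z)=\int_0^1e^{-zx}x^m\,dx=\frac{\gamma(a,z)}{z^a},\qquad L(z)=\int_0^\infty e^{-zy}(1+y)^m\,dy=\frac{e^z\,\Gamma(a,z)}{z^a},\tag{1}$$

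the second integral converging for $\operatorname{Re}z>0$. Up to elementary factors, $\Phi(b)$ and $L(b)$ are the sums of Philippe's unnormalized weights at rate $b$. We shall see that the complex values of $b$ at which these sums vanish govern the decompositions. One link between zeros and convolutions is classical (see Lukacs, 1970).

**Lemma 1.1** Let $Y\ge0$ and suppose that $Ee^{-sY}$ is finite for all $s>-c$. If $Y$ is a sum of $n$ independent and identically distributed variables, then every zero of $Ee^{-sY}$ in $\operatorname{Re}s>-c$ has a multiplicity divisible by $n$.

Indeed, the summands are non-negative, and their transform is finite for $s>-c$ and hence holomorphic in that half-plane. The opposite direction is harder, because sharing out the zeros of a Laplace transform does not usually produce transforms of positive measures.

Section 2 shows that a dyadic sharing of the zeros of $\Phi$ does produce positive measures for every $a\ge1$. Section 3 determines when the left truncated distribution is infinitely divisible. Section 4 relates these results to earlier work. The proofs are collected in the Appendix.

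## 2. Decomposition under right truncation

Let $\mathcal{TG}^-(a,b,t)$ have density proportional to $x^{a-1}e^{-bx}$ on $(0,t]$. Dividing by $t$ turns the parameters into $(a,bt,1)$, so we take $t=1$. In this section we also allow $b=0$, which gives the beta distribution $\mathcal Be(a,1)$. If $X\sim\mathcal{TG}^-(a,b,1)$, then

$$Ee^{-sX}=\frac{\Phi(b+s)}{\Phi(b)},\qquad \Phi(b)=\Gamma(a)e^{-b}\sum_{k\ge1}\frac{b^{k-1}}{\Gamma(a+k)}.\tag{2}$$

The terms of the series are the weights of the components $\mathcal Be(a,k)$ in Philippe's mixture.

A distribution is *decomposable* if it is the law of a sum of two independent non-constant variables. Small shapes are settled by a known argument for beta distributions.

**Proposition 2.1** For $0<a<1$, the distribution $\mathcal{TG}^-(a,b,1)$ is not decomposable.

For $a=1$, the binary digits of $X$ are independent (Marsaglia, 1971). For $a>1$ they are dependent, since the ratio of the density at $x+\frac12$ to the density at $x$ is not constant. Nevertheless, the case $a=1$ has a description which can be generalized. There the zeros of $\Phi$ are the points $2\pi in$, $n\ne0$, and the $j$th digit accounts for those with $n$ an odd multiple of $2^{j-1}$.

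To number the zeros for other shapes, define $q:(0,\infty)\to(0,\infty)$ by

$$\Gamma(a,q(w))=\Gamma(a)e^{-w}.$$

This is the increasing map which transforms a standard exponential variable into a $\mathcal Ga(a,1)$ variable.

**Lemma 2.2** Let $a\ge1$. The function $q$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, and

$$q(w)=w+\int_{(0,\infty)}\frac{w}{w+u}\,\rho(du),\qquad \operatorname{Re}q(i\omega)=O(\log\omega)\quad(\omega\to\infty),\tag{3}$$

for a non-negative measure $\rho$ with $\int(1+u)^{-1}\rho(du)<\infty$. The zeros of $\Phi$ are simple. They are exactly the points $z_n=q(2\pi in)$, $n\ge1$, and their conjugates.

Thus $q$ is a complete Bernstein function. This property gives the positivity that we need.

**Lemma 2.3** Let $q$ be any function satisfying (3). For each $h>0$ there is a probability measure $\mu_h$ on $[0,h]$ such that, for real $z$,

$$\int e^{-zx}\mu_h(dx)=e^{-hz/2}\prod_{k=1,3,5,\dots}\left|1-\frac{z}{q(i\pi k/h)}\right|^2.\tag{4}$$

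The proof obtains $\mu_h$ as a limit of occupation time distributions for non-colliding particles. The choices $h=\frac12,\frac14,\dots$ use each zero of $\Phi$ exactly once, which leads to the first main result.

**Proposition 2.4** Let $a\ge1$, $b\ge0$ and $X\sim\mathcal{TG}^-(a,b,1)$. Then

$$X\overset{d}{=}V_1+V_2+V_3+\cdots,\tag{5}$$

where the $V_j$ are independent, and the support of $V_j$ lies in $[0,2^{-j}]$ and contains both endpoints. For real $s$,

$$Ee^{-sV_j}=e^{-s/2^{j+1}}\prod_{k=1,3,5,\dots}\left|1-\frac{s}{z_{2^{j-1}k}-b}\right|^2.\tag{6}$$

Consequently, a right truncated gamma distribution is decomposable if and only if $a\ge1$.

For example, the maximum of any number of independent uniform variables on $[0,1]$ is distributed as a sum of two independent variables with values in $[0,\frac12]$. These two variables cannot have the same law. More generally, since the zeros are simple, Lemma 1.1 shows that $X$ is never a convolution power of order $n\ge2$.

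## 3. Infinite divisibility under left truncation

Let $\mathcal{TG}^+(a,b,t)$ have density proportional to $x^{a-1}e^{-bx}$ on $[t,\infty)$, where $b,t>0$. We again take $t=1$. For $X\sim\mathcal{TG}^+(a,b,1)$, the excess $Y=X-1$ satisfies

$$Ee^{-sY}=\frac{L(b+s)}{L(b)},\qquad\operatorname{Re}s>-b.\tag{7}$$

All zeros of $\Gamma(a,\cdot)$ are simple, because its derivative is $-z^me^{-z}$ and $\Gamma(a,0)\neq0$.

### 3.1. *Integer shapes*

For integer $a$, the sum of the weights in Philippe's gamma mixture is proportional to $p_m(b)$, where

$$p_m(z)=z^aL(z)=m!\sum_{k=0}^m\frac{z^k}{k!}.$$

If $\xi_1,\dots,\xi_m$ are the roots of $p_m$, then $-L'/L$ is the Laplace transform of $a-\sum_je^{\xi_jx}$. When no root has positive real part, this function is at least $1$, and it yields a Lévy measure. When some root has positive real part, Lemma 1.1 applies.

Both cases occur. The Hurwitz determinants of

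$$p_4(z)=z^4+4z^3+12z^2+24z+24$$

are $4$, $24$, $192$ and $4608$, so all its roots have negative real part. The third Hurwitz determinant of

$$p_5(z)=z^5+5z^4+20z^3+60z^2+120z+120$$

is zero, so some root has non-negative real part. That root is not on the imaginary axis, since $p_5(0)\ne0$ and $\operatorname{Im}p_5(iy)=y(y^4-20y^2+120)\ne0$ for real $y\ne0$. The behaviour therefore changes between $a=5$ and $a=6$.

### 3.2. *Arbitrary shapes*

For other shapes we must control a branch cut and show that the change occurs only once. If $a$ is an integer, put $N=m$. Otherwise, let $N$ be the even integer with $|m-N|<1$. In both cases put $\delta=m-N$.

**Lemma 3.1** The function $\Gamma(a,\cdot)$ has exactly $N$ zeros $\xi_1,\dots,\xi_N$, counted in $\mathbb C$ for integer $a$ and in $\mathbb C\setminus(-\infty,0]$ otherwise. There is a probability measure $\nu$ on $(0,\infty)$ such that, for $z>0$,

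$$-\frac{L'(z)}{L(z)}=\frac az-\sum_{j=1}^N\frac1{z-\xi_j}-\delta\int\frac{\nu(du)}{z+u}.\tag{8}$$

For $\delta\ne0$, the distribution function of $\nu$ is $\theta(u)/(\pi\delta)$, where

$$\theta(u)=\arg\Big(\Gamma(a)+e^{i\pi\delta}\int_0^uv^me^v\,dv\Big).$$

**Lemma 3.2** There is a smallest $a_*>0$ for which $\Gamma(a_*,\cdot)$ has a purely imaginary zero, and $5<a_*<6$. The function $\Gamma(a,\cdot)$ has a zero with positive real part if and only if $a>a_*$.

Numerically, $a_*\approx5.545$, with zeros near $\pm2.85i$. These decimal values are not used in the proofs.

**Proposition 3.3** Let $b>0$ and $X\sim\mathcal{TG}^+(a,b,1)$.

(1) If $0<a\le a_*$, then $X$ is infinitely divisible. For $s\ge0$,

$$Ee^{-s(X-1)}=\exp\left\{-\int_0^\infty(1-e^{-sx})\,\frac{e^{-bx}\kappa(x)}{x}\,dx\right\},\tag{9}$$

where

$$\kappa(x)=a-\sum_{j=1}^Ne^{\xi_jx}-\delta\int e^{-ux}\nu(du)\qquad\text{and}\qquad0<\kappa(x)<2a+1.$$

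(2) If $a>a_*$, there is no $n\ge2$ for which $X$ is distributed as a sum of $n$ independent and identically distributed variables.

For instance, $\kappa(x)=2-e^{-x}$ when $a=2$, and $\kappa(x)=3-2e^{-x}\cos x$ when $a=3$. The $\mathcal Ga(5,b)$ distribution stays infinitely divisible under every left truncation. The $\mathcal Ga(6,b)$ distribution loses all its convolution roots under every left truncation, however slight.

## 4. Comparison with earlier results

The decompositions of the uniform distribution were studied by Lewis (1967), and the general theory is presented by Linnik and Ostrovskii (1977). The distribution $\mathcal Be(\alpha,\beta)$ is known to be indecomposable when $\alpha+\beta<2$ (see the *Encyclopedia of Mathematics*). After exponential tilting, these facts cover right truncation for $a\le1$. We have found no earlier decomposition for $a>1$.

For left truncation with $a\le1$, the density of $X-1$ is completely monotone, so it is infinitely divisible by the Goldie–Steutel theorem (Steutel, 1967). For $1<a\le2$, the density divided by $y$ is proportional to $(1+1/y)^my^{m-1}e^{-by}$, which is completely monotone. Kristiansen's (1994) theorem on mixtures of gamma distributions of shape 2 then applies. We know of no earlier treatment of $a>2$. Table 1 summarizes the position.

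**Table 1.** *Additive structure of truncated gamma distributions, for every rate and truncation point*

| Truncation | Shape | Property | Source |
|---|---|---|---|
| Right | $a<1$ | Indecomposable | Known |
| Right | $a=1$ | Independent binary digits | Known |
| Right | $a>1$ | Infinite convolution (5) | Proposition 2.4 |
| Left | $a\le2$ | Infinitely divisible | Known mixture theorems |
| Left | $2<a\le a_*$ | Infinitely divisible | Proposition 3.3 |
| Left | $a>a_*$ | No convolution root | Proposition 3.3 |

Several of our tools have antecedents. Pedersen (2015) uses the argument principle to extend inverses of Euler's gamma function to Pick functions, and Lemma 2.2 is a result of the same kind for the incomplete function. The matrix positivity behind Lemma 2.3 rests on the total positivity of birth and death semigroups (Karlin and McGregor, 1959). Reduction to tridiagonal form serves a similar purpose in quantum Monte Carlo (Yoo *et al.*, 2005). That positivity also follows from the much deeper theorem of Stahl (2013), through Theorem 4(b) of Lieb and Seiringer (2012). The count of zeros in Lemma 3.1 is classical (Tricomi, 1950), and representations such as (8) are a standard route to infinite divisibility (Ismail and Kelker, 1979).

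Both main results give stochastic constructions. For $a\ge1$, the first $n$ terms of (5) determine the sum to within $2^{-n}$. For $a\le a_*$, take a Poisson process of intensity $(2a+1)e^{-bx}/x$ and keep each point $x$ with probability $\kappa(x)/(2a+1)$. By (9), one plus the sum of the retained points has law $\mathcal{TG}^+(a,b,1)$. We do not claim that these constructions are faster than accept–reject methods.

## Appendix

We repeatedly use the expansion

$$\Gamma(a,z)=z^me^{-z}\left(1+\frac mz+O(|z|^{-2})\right),\qquad|z|\to\infty,\tag{10}$$

which is uniform for $|\arg z|\le\pi$ (Abramowitz and Stegun, 1964, formula 6.5.32). In $\operatorname{Re}z\ge0$ it is also locally uniform in $a$, as follows from $\Gamma(a,z)=z^me^{-z}\int_0^\infty(1+u/z)^me^{-u}\,du$.

**Proof of Proposition 2.1.** Suppose that $X=U+V$ with $U$ and $V$ independent and non-constant. After a translation, the smallest intervals containing their supports are $[0,h]$ and $[0,1-h]$, with $0<h<1$. Then

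$$\begin{aligned}P(X\le\epsilon)P(X\ge1-\epsilon)&\le P(U\le\epsilon)P(V\le\epsilon)P(U\ge h-\epsilon)P(V\ge1-h-\epsilon)\\&\le P(|X-h|\le\epsilon)\,P(|X-(1-h)|\le\epsilon).\end{aligned}$$

The last step pairs the second factor with the third and the first with the fourth. As $\epsilon\to0$, the left side has exact order $\epsilon^{a+1}$ and the right side is $O(\epsilon^2)$. Hence $a\ge1$. $\square$

**Proof of Lemma 2.2.** For $a=1$ we have $q(w)=w$ and the statement is immediate. Let $a>1$, and put

$$Q(z)=\Gamma(a,z)/\Gamma(a),\qquad g(z)=m\arg z-\operatorname{Im}z.$$

Thus $g$ is a continuous argument of $z^me^{-z}$ in the upper half-plane.

*Step 1: a curve on which $\gamma(a,z)$ is negative.* The map $z\mapsto z\Phi(z)^{1/a}$ is conformal near $0$, with positive derivative at $0$. Hence there is an arc $z(s)$, leaving $0$ at angle $\pi/a$, on which $\gamma(a,z(s))=-s$ for small $s>0$. It solves

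$$z'=-e^zz^{-m}=|z'|\,e^{i(\pi-g(z))}.$$

Continue it as a maximal solution in the open upper half-plane, and call the resulting curve $\mathcal C$. The identity $\gamma(a,z(s))=-s$ persists along $\mathcal C$.

As $s\to0$, $g(z(s))\to m\pi/a\in(0,\pi)$. Also,

$$\frac d{ds}g(z(s))=\operatorname{Im}\{(m/z-1)z'\}.$$

This derivative equals $m|z'|\operatorname{Im}z/|z|^2>0$ when $g=0$, and it equals $-m|z'|\operatorname{Im}z/|z|^2<0$ when $g=\pi$. Therefore

$$0<g<\pi\quad\text{on }\mathcal C.\tag{11}$$

It follows that $\operatorname{Im}z(s)$ is strictly increasing and that $\operatorname{Im}z<m\arg z<m\pi$ on $\mathcal C$.

The curve tends to infinity. If its parameter interval is bounded, this follows from maximality, and otherwise it follows from $\gamma(a,z(s))=-s$. Since $\operatorname{Im}z$ is bounded and $\arg z>\operatorname{Im}z/m$ stays away from $0$, we have $\operatorname{Re}z\to-\infty$. Thus $\mathcal C$ separates the upper half-plane into the domain $D=\{z-u:z\in\mathcal C,\ u>0\}$ and a simply connected domain $\Omega$ bordering the positive axis.

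*Step 2: a conformal map of $\Omega$.* For large $R$, let $u_R$ be the last point of $\mathcal C$ with real part $-R$. Consider the Jordan contour with the following two parts. The first runs from $u_R$ back along $\mathcal C$ to $0$, and then along the real axis to $R$. The second joins $R$, $R+iR$, $-R+iR$ and $u_R$ by segments. The interiors of these contours exhaust $\Omega$.

On the first part, $Q$ is positive and decreasing. On the second part, (10) shows that $Q\ne0$ and that $\arg Q$ changes by $g(u_R)+o(1)$. The total change is a multiple of $2\pi$, so by (11) it is zero for large $R$. Hence $Q$ has no zero in $\Omega$.

The function $H=-\log Q$ is therefore holomorphic in $\Omega$, and continuous and real on its boundary. It maps the first part of the contour onto a real segment. On the second part, $H(z)=z+O(\log R)$. For fixed non-real $w$ and large $R$, the image contour thus has the same winding number about $w$ as the rectangle with vertices $\pm R$ and $\pm R+iR$. This number is $1$ if $\operatorname{Im}w>0$ and $0$ if $\operatorname{Im}w<0$. Since $H$ is an open map, it is a bijection from $\Omega$ onto the upper half-plane.

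By reflection, $H^{-1}$ extends $q$ holomorphically to $\mathbb C\setminus(-\infty,0]$. The extension is positive on $(0,\infty)$ and preserves the upper half-plane. Every such function has the form

$$c_0+c_1w+\int_{(0,\infty)} \frac{w}{w+u}\,\rho(du),$$

with $\rho\ge0$ and $\int(1+u)^{-1}\rho(du)<\infty$ (Schilling *et al.*, 2012, Theorem 6.2). Here $c_0=q(0+)=0$, and $c_1=\lim_{w\to+\infty}q(w)/w=1$ by (10).

This representation gives $\omega\le|q(i\omega)|=O(\omega)$ as $\omega\to\infty$. Since $|Q(q(i\omega))|=1$, (10) gives $\operatorname{Re}q(i\omega)=m\log|q(i\omega)|+O(1)$. This proves (3).

*Step 3: the zeros.* In $\Omega$ we have $\Phi(z)=\Gamma(a)z^{-a}(1-e^{-H(z)})$. The zeros there are the points $q(2\pi in)$, $n\ge1$, and they are simple. There is no zero on $\mathcal C$ or on the real axis. It remains to examine $D$.

Let $v_R$ be the first point of $\mathcal C$ with real part $-R$. Follow $\mathcal C$ from $0$ to $v_R$, descend vertically to $-R$, and return to $0$ along the real axis. The interiors of these contours exhaust $D$.

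Along $\mathcal C$ we have $\Phi=-sz^{-a}$, so $\arg\Phi$ changes by $\pi-a\arg v_R$. On the vertical segment, (10) gives $\Phi(z)=-z^{-1}e^{-z}(1+o(1))$, so the change is $\operatorname{Im}v_R+\arg v_R-\pi+o(1)$. On the real axis $\Phi>0$. The total change is $-g(v_R)+o(1)$. It is a multiple of $2\pi$, and hence zero for large $R$ by (11). Thus $D$ contains no zero. $\square$

**Proof of Lemma 2.3.** *Step 1: a determinant.* Suppose first that $\rho$ consists of masses $c_1,\dots,c_d$ at points $u_1,\dots,u_d$. Define a symmetric matrix $J$, indexed by $0,\dots,d$, by

$$J_{00}=-\sum_lc_l,\qquad J_{ll}=-u_l,\qquad J_{0l}=J_{l0}=\sqrt{c_lu_l}\quad(1\le l\le d),$$

with all other entries zero. Let $P$ be the orthogonal projection onto the basis vector $e_0$. Taking a Schur complement gives

$$\det(wI-J-zP)=(q(w)-z)\prod_{l=1}^d(w+u_l).\tag{12}$$

Householder reduction, followed by sign changes of basis vectors, gives an orthogonal change of basis which fixes $e_0$ and makes $J$ tridiagonal with non-negative off-diagonal entries. It changes neither $P$ nor (12), so we assume that $J$ has this form.

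Put $\omega_k=\pi k/h$. For real $z$, apply the identity

$$1+e^{h\lambda}=2e^{h\lambda/2}\prod_{k=1,3,\dots}(1+\lambda^2/\omega_k^2)$$

to each eigenvalue $\lambda$ of $J+zP$. The sum of the eigenvalues is $\operatorname{tr}J+z$, and $\prod_\lambda(\omega^2+\lambda^2)=|\det(i\omega I-J-zP)|^2$. By (12),

$$\frac{\det(I+e^{h(J+zP)})}{\det(I+e^{hJ})}=e^{hz/2}\prod_{k=1,3,\dots}\left|1-\frac z{q(i\omega_k)}\right|^2.\tag{13}$$

*Step 2: positivity.* Let $T=e^{hJ/n}$. By the Lie product formula, $T$ is a limit of products of positive diagonal matrices and matrices $I+cE_{l,l\pm1}$, where $c\ge0$ and $E_{l,l'}$ is a matrix unit. All minors of these factors are non-negative. By the Cauchy–Binet formula, all minors $T[S,S']$ of $T$ are non-negative too.

For any square matrix $K$, $\det(I+K)$ is the sum of the principal minors of $K$, the empty minor being $1$. Another application of Cauchy–Binet gives

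$$\det\big(I+(Te^{hzP/n})^n\big)=\sum_{S_1,\dots,S_n}\ \prod_{l=1}^nT[S_{l-1},S_l]\ \exp\Big(\frac{hz}n\,\#\{1\le l\le n:0\in S_l\}\Big).$$

Here $S_1,\dots,S_n$ are subsets of $\{0,\dots,d\}$ of a common size, and $S_0=S_n$. Divided by its value at $z=0$, this is the moment generating function of a probability measure on $[0,h]$.

As $n\to\infty$, the quotient converges to (13), again by the Lie product formula. Probability measures on $[0,h]$ form a weakly compact set, so (13) equals $Ee^{zW}$ for some variable $W$ with values in $[0,h]$. The law of $h-W$ satisfies (4).

*Step 3: general $\rho$.* Let $\rho_n$ be the image under $u\mapsto\lceil nu\rceil/n$ of the restriction of $\rho$ to $(0,n]$. This is a finite measure with finite support. The corresponding functions $q_n$ satisfy $q_n(i\omega)\to q(i\omega)$, by dominated convergence. Moreover,

$$\operatorname{Im}q_n(i\omega)\ge\omega,\qquad0\le\operatorname{Re}q_n(i\omega)=\int\frac{\omega^2}{\omega^2+u^2}\,\rho_n(du)\le\operatorname{Re}q(i\omega).$$

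Hence

$$\left|\,\Big|1-\frac z{q_n(i\omega_k)}\Big|^2-1\right|\le\frac{2|z|\operatorname{Re}q(i\omega_k)+z^2}{\omega_k^2}.$$

The bound does not depend on $n$, and it is summable in $k$ by (3). The products for $q_n$ therefore converge to the product for $q$. Weak compactness completes the proof. $\square$

**Proof of Proposition 2.4.** Take $b=0$ first. The Laplace transform $a\Phi$ of $\mathcal Be(a,1)$ is entire and of exponential type. By Lemma 2.2, $|z_n|\ge2\pi n$ and $\operatorname{Re}(1/z_n)=O(n^{-2}\log n)$. Pairing conjugate zeros in Hadamard's factorization therefore gives, for some real $c$ and all real $z$,

$$a\Phi(z)=e^{cz}\prod_{n\ge1}|1-z/z_n|^2.$$

Let the $V_j$ be independent with laws $\mu_{2^{-j}}$, and let $S=\sum_jV_j$, so that $0\le S\le1$. For $h=2^{-j}$ we have $q(i\pi k/h)=z_{2^{j-1}k}$. Each positive integer has a unique expression $2^{j-1}k$ with $k$ odd. Since the products converge absolutely,

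$$Ee^{-zS}=e^{-z/2}\prod_{n\ge1}|1-z/z_n|^2.$$

The law of $S$ is thus a translate of $\mathcal Be(a,1)$. The support of $\mathcal Be(a,1)$ is the whole of $[0,1]$ and $0\le S\le1$, so the translation is zero. Since $0$ and $1$ belong to the support of $S$, both $0$ and $2^{-j}$ belong to that of $V_j$.

For general $b$, replace $\mu_{2^{-j}}$ by the probability measure proportional to $e^{-bx}\mu_{2^{-j}}(dx)$. Its support is unchanged, and its transform is (6). The product of these transforms is $\Phi(b+s)/\Phi(b)$, which proves (5). The last assertion follows from Proposition 2.1. $\square$

**Proof of Lemma 3.1.** The integer case follows from Section 3.1, with any choice of $\nu$. Suppose that $a$ is not an integer. By (1), $-L'(z)/L(z)=a/z-r(z)$, where

$$r(z)=1+\frac{\partial_z\Gamma(a,z)}{\Gamma(a,z)}=1-\frac{z^me^{-z}}{\Gamma(a,z)}.$$

On the upper edge of the cut,

$$\Gamma(a,-u+i0)=\Gamma(a)+e^{i\pi\delta}\int_0^uv^me^v\,dv.$$

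Since $0<|\delta|<1$, this never vanishes, and its argument $\theta(u)$ moves monotonically from $0$ to $\pi\delta$. Thus $\nu$ is a probability measure, and $\operatorname{Im}r(-u+i0)=-\theta'(u)$.

There are no zeros near $0$, on either edge of the cut or, by (10), near infinity. The zeros $\xi_j$ are therefore finite in number, and $r$ has residue $1$ at each of them. Furthermore, $zr(z)\to0$ at the origin, and $r(z)=m/z+O(|z|^{-2})$ at infinity. Cauchy's formula on a keyhole contour now gives

$$r(z)=\sum_j\frac1{z-\xi_j}+\frac1\pi\int_0^\infty\frac{\theta'(u)}{z+u}\,du.$$

Multiplying by $z$ and letting $z\to+\infty$ shows that the number of zeros is $m-\delta=N$. This proves (8). $\square$

**Proof of Lemma 3.2.** For $a<2$ there are no zeros, by Lemma 3.1. Let $a\ge2$. We show that, as $a$ increases, zeros can cross the imaginary axis only from left to right. By symmetry it is enough to consider points $iy$ with $y>0$. We write $\Psi$ for the digamma function and use the inequality $\Psi(x)<\log x$.

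*Step 1: elementary bounds.* Write

$$\gamma(a,z)=z^ae^{-z}M(z),\qquad M(z)=\int_0^1e^{zu}(1-u)^m\,du,$$

and put $M(iy)=A+iB$ and $\eta=y/(a+1)$. The sine transform of a non-negative non-increasing function is non-negative. Hence $B\ge0$, and

$$yA=m\int_0^1\sin(yu)(1-u)^{m-1}\,du\ge0.$$

The inequalities $\cos v\ge1-v^2/2$ and $\sin v\le v$ for $v\ge0$ give

$$A\ge\frac1a-\frac{y^2}{a(a+1)(a+2)}\ge\frac{1-\eta^2}a,\qquad B\le\frac\eta a,\tag{14}$$

$$\partial_aB\ge y\int_0^1u(1-u)^m\log(1-u)\,du=-\frac\eta a\left(\frac1a+\frac1{a+1}\right).\tag{15}$$

*Step 2: an imaginary zero has $\eta<3/4$.* We have

$$\frac d{dy}|\gamma(a,iy)|^2=2y^{2a-1}A\ge0.$$

Using (14) at $\eta=3/4$, we deduce that for every $\eta\ge3/4$,

$$\frac{|\gamma(a,iy)|}{\Gamma(a)}\ge\frac7{16}\,\frac{\{3(a+1)/4\}^a}{\Gamma(a+1)}.$$

The right side equals $567/512>1$ at $a=2$. Its logarithmic derivative in $a$ is

$$\log\tfrac34+\log(a+1)-\Psi(a+1)+\frac a{a+1}>\log\tfrac34+\tfrac23>0.$$

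It therefore exceeds $1$ for all $a\ge2$. At a zero of $\Gamma(a,\cdot)$ we have $\gamma(a,z)=\Gamma(a)$, so an imaginary zero has $\eta<3/4$.

*Step 3: the direction of crossing.* Each zero is simple and so lies on a smooth branch $z(a)$. Since $\partial_z\log\gamma(a,z)=1/(zM)$, differentiation of $\gamma(a,z(a))=\Gamma(a)$ gives

$$\frac{dz}{da}=-z\{M(\log z-\Psi(a))+\partial_aM\}.$$

At $z=iy$, the bounds (14) and (15) yield

$$\frac ay\operatorname{Re}\frac{dz}{da}=a\left\{\frac\pi2A+B(\log y-\Psi(a))+\partial_aB\right\}\ge\frac\pi2(1-\eta^2)-\eta K,$$

where

$$K=\max\{\Psi(a)-\log y,0\}+\frac1a+\frac1{a+1}.$$

If $\Psi(a)\le\log y$, then $\eta K\le\frac34\cdot\frac56=\frac58$. Otherwise,

$$K=\Psi(a+2)-\log y<\log\frac{a+2}{(a+1)\eta}\le\log\frac4{3\eta},$$

so that $\eta K\le4/(3e)<5/8$. In both cases,

$$\frac ay\operatorname{Re}\frac{dz}{da}\ge\frac{7\pi}{32}-\frac58>0.$$

*Step 4: counting.* Let $n(a)$ be the number of zeros with positive real part, and fix $a_0\ge2$. For $a$ near $a_0$, the zeros in $\operatorname{Re}z\ge0$ stay in a compact set which excludes $0$, by (10) and because $\Gamma(a,0)=\Gamma(a)$. They therefore lie on the branches through the zeros of $\Gamma(a_0,\cdot)$ in that closed half-plane.

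By Step 3, $n(a)=n(a_0)$ just to the left of $a_0$. Just to the right, $n(a)$ equals $n(a_0)$ plus the number of imaginary zeros at $a_0$. Hence $n$ is non-decreasing and left continuous, and it jumps exactly at the shapes which have an imaginary zero. By Section 3.1, $n$ vanishes near $5$ and $n(6)>0$. Its first jump is therefore at a point $a_*\in(5,6)$, and $n(a)>0$ if and only if $a>a_*$. $\square$

**Proof of Proposition 3.3.** (1) The function $\kappa$ is real, because the set of zeros is closed under conjugation. By Lemma 3.2, $|e^{\xi_jx}|\le1$ for $x\ge0$. Since $a=N+1+\delta$ and $|\delta|<1$,

$$\kappa(x)\ge a-N-\max(\delta,0)=1+\min(\delta,0)>0$$

and

$$\kappa(x)\le a+N+|\delta|<2a+1.$$

By (8), $-L'(z)/L(z)=\int_0^\infty e^{-zx}\kappa(x)\,dx$ for $z>0$. Integrating from $b$ to $b+s$ and using (7) gives (9). This is a Lévy–Khintchine representation, so $X$ is infinitely divisible.

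(2) By Lemma 3.2, $L$ has a simple zero $\xi$ with $\operatorname{Re}\xi>0$. The transform (7) then has a simple zero at $s=\xi-b$, which lies in $\operatorname{Re}s>-b$. By Lemma 1.1, $X-1$ is not a convolution power of order $n\ge2$, and so neither is $X$. $\square$

## References

Abramowitz, M. and Stegun, I. (1964) *Handbook of Mathematical Functions*. Dover, New York.

Dagpunar, J.S. (1978) Sampling of variates from a truncated gamma distribution. *Journal of Statistical Computation and Simulation*, **8**, 59–64.

Devroye, L. (1986) *Non-Uniform Random Variate Generation*. Springer-Verlag, New York.

*Encyclopedia of Mathematics*. Indecomposable distribution. https://encyclopediaofmath.org/wiki/Indecomposable_distribution.

Ismail, M.E.H. and Kelker, D.H. (1979) Special functions, Stieltjes transforms and infinite divisibility. *SIAM Journal on Mathematical Analysis*, **10**, 884–901.

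Karlin, S. and McGregor, J. (1959) Coincidence probabilities. *Pacific Journal of Mathematics*, **9**, 1141–64.

Kristiansen, G.K. (1994) A proof of Steutel's conjecture. *Annals of Probability*, **22**, 442–52.

Lewis, T. (1967) The factorization of the rectangular distribution. *Journal of Applied Probability*, **4**, 529–42.

Lieb, E.H. and Seiringer, R. (2012) Further implications of the Bessis–Moussa–Villani conjecture. *Journal of Statistical Physics*, **149**, 86–91. arXiv:1206.0460.

Linnik, Yu.V. and Ostrovskii, I.V. (1977) *Decomposition of Random Variables and Vectors*. American Mathematical Society, Providence.

Lukacs, E. (1970) *Characteristic Functions*, 2nd edn. Griffin, London.

Marsaglia, G. (1971) Random variables with independent binary digits. *Annals of Mathematical Statistics*, **42**, 1922–9.

Pedersen, H.L. (2015) Inverses of gamma functions. *Constructive Approximation*, **41**, 251–67. arXiv:1309.2167.

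Philippe, A. (1997) Simulation of right and left truncated gamma distributions by mixtures. *Statistics and Computing*, **7**, 173–81.

Schilling, R.L., Song, R. and Vondraček, Z. (2012) *Bernstein Functions: Theory and Applications*, 2nd edn. De Gruyter, Berlin.

Stahl, H.R. (2013) Proof of the BMV conjecture. *Acta Mathematica*, **211**, 255–90.

Steutel, F.W. (1967) Note on the infinite divisibility of exponential mixtures. *Annals of Mathematical Statistics*, **38**, 1303–5.

Tricomi, F.G. (1950) Über die Abzählung der Nullstellen der konfluenten hypergeometrischen Funktionen. *Mathematische Zeitschrift*, **52**, 669–75.

Yoo, J., Chandrasekharan, S., Kaul, R.K., Ullmo, D. and Baranger, H.U. (2005) On the sign problem in the Hirsch–Fye algorithm for impurity problems. *Journal of Physics A*, **38**, 10307–10.
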